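# A Short Proof of the Threshold Limit Theory in Heterogeneous Panels with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barassi, Karavias and Zhu (2023) give the limit distribution of the Common Correlated Effects estimator of a unit-specific threshold. This paper provides a short, self-contained derivation. The panel problem is reduced exactly to one time-series regression, and a single expansion of its criterion yields both the rate of convergence and the limit. Their rate and likelihood ratio theorems follow under a weaker restriction on $N$ and $T$. Their limit law for the threshold estimator holds if and only if the regressors obey a local law of large numbers. We verify this law under primitive conditions and show by example that the original assumptions do not imply it.

## 1. Introduction

Threshold regression lets slopes change when an observed variable passes an unknown level. In a panel, that level may differ across units, and unobserved common factors may make the regressors endogenous. Barassi, Karavias and Zhu (2023), henceforth BKZ, handle both features by combining the Common Correlated Effects (CCE) method of Pesaran (2006) with the shrinking threshold framework of Hansen (2000). We take their main result to be Theorem 4, the limit distribution of the unit-specific threshold estimator. Its companions are Theorem 2, on the rate, and Theorem 5, on the likelihood ratio statistic.

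The established route to such results is Hansen's. It proves consistency, obtains the rate from several inequalities on shrinking neighbourhoods, controls the slope estimators, and then proves weak convergence of a local empirical process. In a panel, each stage must also account for the estimated factors. Three observations shorten this route.

First, a unit's own regressors can be removed from the cross-section averages without changing its residuals. This gives an exact time-series regression, so the CCE projection never has to be expanded around the projection on the true factors. Second, the criterion has one expansion that is valid on the whole parameter space, so neither preliminary consistency nor a rate for the slopes is needed. Third, distance from the true threshold can be measured by accumulated squared signal. On that scale the drift is exactly linear, and one application of Kolmogorov's moment criterion supplies both the maximal inequality and tightness.

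The argument also shows that Theorem 4 of BKZ needs a correction. Once their identification condition is given a form that can be satisfied, their assumptions do not imply the stated limit. The limit holds exactly when a local law of large numbers, condition (L) below, holds. We therefore prove the theorem in every model where its conclusion is true. Their Theorems 2 and 5 do not need (L).

Apart from BKZ, the closest papers are Miao, Li and Su (2020) and Ditzen, Karavias and Westerlund (2026), which treat homogeneous coefficients. The latter keeps $T$ fixed and takes the local inequalities and the Brownian limit as an assumption. Several of our tools are borrowed. Sorting on the threshold variable is used by Tsay (1989), and Lee and Wang (2024) combine it with a time change for a testing problem. Rotating and rescaling the averages is due to Karabiyik, Reese and Westerlund (2017). The martingale decomposition in Proposition 1 follows Wu and Mielniczuk (2002). We have not seen the supplement containing BKZ's proofs, and we use no result from it.

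Sections 2 to 4 give the model, the estimator and the assumptions. Section 5 states the theorems, Section 6 examines (L), and Section 7 concludes. Appendix A contains the complete proof of the theorems, and Appendix B proves the results of Section 6.

## 2. The Fully Heterogeneous Threshold Model

For $j\le N$ and $t\le T$, let

$$
y_{j,t}=\beta_j'x_{j,t}+\delta_j'x_{j,t}\mathbb I\{q_{j,t}\le\gamma_j^0\}+\lambda_j'f_t+\varepsilon_{j,t},
\qquad x_{j,t}=\Pi_j'f_t+\xi_{j,t}. \tag{1}
$$

Here $x_{j,t}\in\mathbb R^K$, the threshold variable $q_{j,t}$ is a coordinate of $x_{j,t}$, and $f_t\in\mathbb R^m$ is unobserved. We fix a unit $i$ and drop its index. Stacking over time gives

$$
y=X\beta+X(\gamma^0)\delta+F\lambda+\varepsilon, \tag{2}
$$

where $X(\gamma)$ has rows $x_t'\mathbb I\{q_t\le\gamma\}$. If only the regressors $R'x_t$ switch, for a selection matrix $R$, the same proofs apply with $X(\gamma)R$ in place of $X(\gamma)$.

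## 3. Model Estimation

Let $M_A$ project on the orthogonal complement of the columns of $A$, and let $\bar X=N^{-1}\sum_jX_j$. The CCE estimator $\hat\theta(\gamma)$ of $(\beta',\delta')'$ regresses $M_{\bar X}y$ on $M_{\bar X}(X,X(\gamma))$. By the Frisch–Waugh theorem, its residual sum of squares is

$$
RSS(\gamma)=\|M_{(\bar X,X,X(\gamma))}\,y\|^2 .
$$

The estimator $\hat\gamma$ is any measurable minimizer of $RSS$ over $\Gamma$. The likelihood ratio statistic is $LR(\gamma)=[RSS(\gamma)-RSS(\hat\gamma)]/\hat\sigma^2$, where $\hat\sigma^2=RSS(\hat\gamma)/T$.

## 4. Model Assumptions

We keep the numbering of BKZ and list only the parts that are used. Throughout, $C$ is a generic constant, $l_{\min}$ is the smallest eigenvalue, $\mathscr D=\sigma(F)$, and $E_{\mathscr D}$ is expectation given $\mathscr D$. The abbreviation w.p.a.1 means with probability approaching one. With $\alpha$ as in H.10, put

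$$
a=T^{1-2\alpha}.
$$

**Assumption H.1 (Factors).** The processes $f,\xi_1,\dots,\xi_N,\varepsilon$ are mutually independent, $E\|f_t\|^4\le C$, and $T^{-1}F'F\to_p\Sigma_f>0$.

**Assumption H.2 (Loadings).** The loadings are nonrandom and bounded, and $\bar\Pi=N^{-1}\sum_j\Pi_j$ satisfies $l_{\min}(\bar\Pi\bar\Pi')\ge1/C$.

**Assumptions H.3–H.4 (Regressors and Errors).** $\xi_{j,t}=\sum_{l\ge0}G_{j,l}\psi_{j,t-l}$ and $\varepsilon_t=\sum_{l\ge0}\pi_l\varsigma_{t-l}$. The innovations are i.i.d. over time, with zero mean, identity variance and fourth moments at most $C$. The norms of the autocovariances of each process sum to at most $C$. Write $\sigma^2=E\varepsilon_t^2$.

**Assumption H.5 (Threshold Variable).** Given $\mathscr D$, $q_t$ has a density, which is at most $C$ on $\Gamma$. For each $k\ge1$, $q_{t+k}$ has a conditional density given $q_t$, bounded near $(\gamma^0,\gamma^0)$ uniformly in $t$.

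**Assumption H.6 (Identification).** W.p.a.1, for all $\gamma\in\Gamma$ with $|\gamma-\gamma^0|\ge1/a$, the matrix $\Delta=X(\gamma)-X(\gamma^0)$ satisfies

$$
l_{\min}\big(T^{-1}\Delta'M_{(\bar X,X,X(\gamma))}\Delta\big)\ge C^{-1}\min(1,|\gamma-\gamma^0|).
$$

**Assumption H.7 (Parameter Space).** $\Gamma$ is a compact interval with $\gamma^0$ in its interior.

**Assumption H.8 (Rank).** For each unit $j$, w.p.a.1,

$$
\inf_{\gamma\in\Gamma_j} l_{\min}E_{\mathscr D}\big[T^{-1}(X_j,X_j(\gamma))'M_F(X_j,X_j(\gamma))\big]\ge1/C.
$$

**Assumption H.10 (Shrinking Threshold).** $\delta=cT^{-\alpha}$ with $c\ne0$ and $0<\alpha<1/2$.

**Assumption H.11 (Moments).** $\sup_{\gamma\in\Gamma}E_{\mathscr D}(\|x_t\|^4\mid q_t=\gamma)\le C_t$, where the $C_t$ are $\mathscr D$-measurable and $T^{-1}\sum_tC_t^2\le C$ almost surely.

**Assumption H.12 (Limits).** Let $D_T(\gamma)=T^{-1}\sum_tE[(c'x_t)^2\mid q_t=\gamma]\,p_t(\gamma)$, where $p_t$ is the density of $q_t$. Then $D_T(\gamma_T)\to D>0$ whenever $\gamma_T\to\gamma^0$. Also $\sigma^2>0$.

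BKZ state some conditions informally, and the list records how we read them:

- Independence refers to whole processes.
- Finite and positive bounds are uniform in $j,t,N,T$.
- The conditions at $\gamma^0$ in H.5 and H.12 hold locally around that point.
- The point $\gamma^0$ is interior, since otherwise the limit would be one-sided.

Our H.6 is weaker than theirs, which imposes the inequality for all $\gamma$. That version cannot hold, because $\Delta=0$ when no observation lies between $\gamma$ and $\gamma^0$. Their H.9, H.11 ii)–iii) and H.12 ii) are not needed.

Because $\varepsilon_t$ is independent of $x_t$, their constant $V_i(\gamma_i^0)$ equals $\sigma^2D$. Their scale parameters are therefore $\phi=\sigma^2/D$ and $\eta^2=1$.

## 5. Asymptotic Theory

We let $(N,T)\to\infty$ with

$$
T^{\alpha}\log T/N\to0. \tag{3}
$$

This is implied by BKZ's condition $T^\alpha/\sqrt N\to0$. Their further condition $\sqrt T/N\to0$ is not required. Put $\hat v=a(\hat\gamma-\gamma^0)$.

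**Theorem 1.** *Under Assumptions H.1–H.11 and (3), $\hat v=O_p(1)$ and $\sqrt T\,[\hat\theta(\hat\gamma)-\hat\theta(\gamma^0)]\to_p0$.*

The first statement is Theorem 2 of BKZ. The second says that estimating the threshold has no first-order effect on the slopes.

Define the accumulated squared signal

$$
\Lambda_T(v)=\sum_{t=1}^T(\delta'x_t)^2\big(\mathbb I\{q_t\le\gamma^0+v/a\}-\mathbb I\{q_t\le\gamma^0\}\big),
$$

which is nondecreasing in $v$ and vanishes at zero. For a two-sided standard Brownian motion $B$, let $\zeta=\arg\max_s\{B(s)-|s|/2\}$ and $\Xi=\max_s\{2B(s)-|s|\}$.

**Theorem 2.** *Under Assumptions H.1–H.12 and (3), $\Lambda_T(\hat v)\to_d\sigma^2\zeta$ and $LR(\gamma^0)\to_d\Xi$.*

The second statement is Theorem 5 of BKZ. The first gives the limit of the threshold estimator on the scale $\Lambda_T$. Returning to the original scale gives the main result.

**Theorem 3.** *Under Assumptions H.1–H.12 and (3),*

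$$
T^{1-2\alpha}(\hat\gamma-\gamma^0)\to_d\phi\zeta \tag{4}
$$

*holds if and only if*

$$
\Lambda_T(v)\to_pDv\quad\text{for every }v\in\mathbb R. \tag{L}
$$

Statement (4) is the conclusion of Theorem 4 of BKZ. Since (L) is necessary, imposing it excludes no model in which that conclusion is true.

## 6. The Local Law of Large Numbers

Condition (L) concerns only the regressors. By H.12 and bounded convergence,

$$
E\Lambda_T(v)=\int_0^vD_T(\gamma^0+r/a)\,dr\to Dv, \tag{5}
$$

so (L) says that $\Lambda_T(v)$ concentrates at its mean.

**Proposition 1.** *Let the assumptions of Section 4 hold. Suppose that, for intervals $I\subset\Gamma$,*

$$
Var\Big[T^{-1/2}\sum_tE_{\mathscr D}\big((c'x_t)^2\mathbb I\{q_t\in I\}\big)\Big]\le C|I|. \tag{6}
$$

*Write the idiosyncratic part of $q_t$ as $\sum_l\ell_l'\psi_{t-l}$. Then (L) holds in each of the following cases:*

*i) $\xi_t$ is $\rho$-mixing with summable coefficients;*

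*ii) only finitely many $\ell_l$ are nonzero;*

*iii) at least two of the terms $\ell_l'\psi_{t-l}$ have bounded densities.*

Condition (6) is the analogue of BKZ's H.12 ii) for $(c'x_t)^2$ in place of $\|x_t\|^2$. It holds, for example, when $f_t$ is $\rho$-mixing with summable coefficients. Case i) includes the dependence condition of Hansen (2000). Cases ii) and iii) together cover every process in H.3 for which the nonzero linear combinations of $\psi_t$ have bounded densities.

**Proposition 2.** *There is a model that satisfies the assumptions of Section 4, the remaining parts of BKZ's H.1–H.12, and (6), in which (L) fails. Hence (4) fails in that model.*

In the example the factors and errors are i.i.d., the regressors are bounded, and the moving average coefficients are absolutely summable. The threshold variable has a very small, slowly moving component that is invisible in its autocovariances at leading order but matters in windows of width $1/a$.

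## 7. Conclusion

The limit theory for the heterogeneous CCE threshold estimator follows from an exact reduction, one expansion and a change of scale. Likelihood ratio confidence sets are valid under the assumptions of Section 4 alone. The limit law of the estimator itself also requires (L). We have not treated BKZ's slope variance estimators, their semi-homogeneous model or their linearity tests.

## Appendix A. Proofs of Theorems 1–3

Index thresholds by $v=a(\gamma-\gamma^0)$, $\gamma\in\Gamma$. Write $RSS_v=RSS(\gamma)$ and

$$
\Delta_v=X(\gamma)-X(\gamma^0),\qquad g_v=\Delta_v\delta,\qquad\langle v\rangle=1+|v|,
$$

so that $\|g_v\|^2=|\Lambda_T(v)|$. All $O_p$ and $o_p$ terms are uniform in $v$ unless a range is specified.

Let $U=N^{-1/2}\sum_{j\ne i}\xi_j$, a $T\times K$ matrix whose rows have variance $\Omega$. Both $U$ and $\varepsilon$ are independent of $\mathscr X=\sigma(F,X)$. By H.5 the $q_t$ are almost surely distinct. By H.5 and H.11, for Borel sets $I\subset\Gamma$,

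$$
E_{\mathscr D}\big[(1+\|x_t\|^4)\mathbb I\{q_t\in I\}\big]\le C(1+C_t)|I|. \tag{A.1}
$$

We use two classical results.

**(K)** If $Y$ is continuous on $[0,1]$ and $E|Y(s)-Y(s')|^4\le|s-s'|^2$, then $E\sup_{s\ne s'}|Y(s)-Y(s')|^4/|s-s'|^{1/2}$ is bounded by a universal constant. In particular, such processes with $Y(0)=0$ form a tight family (Revuz and Yor, 1999, Theorem I.2.1).

**(B)** The maximizer $\zeta$ is almost surely unique. Its distribution function $\Psi$ has the symmetric density given, for $x>0$, by

$$
\Psi'(x)=\tfrac32e^x\Phi(-\tfrac32\sqrt x)-\tfrac12\Phi(-\tfrac12\sqrt x),
$$

where $\Phi$ is the standard normal distribution function (Bhattacharya and Brockwell, 1976; see also Hansen, 2000).

### A.1. A maximal inequality

**Lemma 1.** *Let $e$ be $\varepsilon$ or a column of $U$.*

*i) $E(b'e)^4\le C\|b\|^4$ for nonrandom $b$. Also $U'U=T\Omega+O_p(\sqrt T)$ and $\varepsilon'\varepsilon=T\sigma^2+O_p(\sqrt T)$.*

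*ii) $\|\Delta_v'e\|=O_p(T^\alpha)\langle v\rangle^{3/4}$ and $\|\Delta_v'e\|=O_p(\sqrt T)$.*

*Proof.* i) Write $e=\mathcal L\psi$, where $\psi$ stacks the independent innovations. Summability of the autocovariances bounds the operator norm of $\mathcal L\mathcal L'=Var(e)$, and hence that of $\mathcal L$. Expanding the fourth power gives $E(b'e)^4\le C\|\mathcal L'b\|^4\le C\|b\|^4$.

Each entry of $U'U$, and also $\varepsilon'\varepsilon$, is a quadratic form $\psi'\mathcal L_1'\mathcal L_2\psi$. Its variance is at most $C$ times the squared Frobenius norm of $\mathcal L_1'\mathcal L_2$. This is $O(T)$, because the matrix has bounded operator norm and rank at most $T$.

ii) Take nonrandom orthogonal vectors $b_1,\dots,b_n$ and put $s_k=\sum_{j\le k}\|b_j\|^2$. Their *polygon* $b(s)$ starts at zero, equals $b_1+\dots+b_k$ at $s_k$, is linear in between, and is constant after $s_n$. Orthogonality gives $\|b(s)-b(s')\|^2\le|s-s'|$. By i),

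$$
E\,|b(s)'e-b(s')'e|^4\le C|s-s'|^2. \tag{A.2}
$$

After rescaling, (K) gives $E\sup_s|b(s)'e|^2\le Cs_n$.

Now condition on $\mathscr X$. As $v$ moves away from zero in either direction, each column of $\Delta_v$ acquires one entry at a time, so its increments are orthogonal. Therefore, by (A.1),

$$
E\sup_{|v|\le L}\|\Delta_v'e\|^2\le C\sum_tE\big[\|x_t\|^2\mathbb I\{q_t\in\Gamma,\ a|q_t-\gamma^0|\le L\}\big]\le CT^{2\alpha}L .
$$

Dividing by $L^{3/2}$ and summing over $L=1,2,4,\dots$ gives the first bound. Taking $L=a|\Gamma|$ gives the second. ∎

### A.2. An exact reduction

Let $\Pi_*=\bar\Pi-\Pi_i/N$, so that $\bar X-X/N=F\Pi_*+N^{-1/2}U$. Since $M_FX_j=M_F\xi_j$, H.8 gives $l_{\min}Var(\xi_{j,t})\ge1/C$. Thus $\Omega$ and $\Omega^{-1}$ are bounded. Put

$$
A_1=\Omega^{-1}\Pi_*'(\Pi_*\Omega^{-1}\Pi_*')^{-1},
$$

and let the columns of $A_2$ be a basis of $\ker\Pi_*$ with $A_2'\Omega A_2=I_{K-m}$. The block $A_2$ is absent if $m=K$. For large $N$ the matrix $(A_1,A_2)$ is bounded and nonsingular, with $\Pi_*A_1=I_m$ and $A_2'\Omega A_1=0$. Define

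$$
H=(\bar X-X/N)(A_1,\sqrt NA_2)=(F+N^{-1/2}UA_1,\ UA_2),\qquad Z_v=(H,X,X(\gamma)).
$$

The matrices $Z_v$ and $(\bar X,X,X(\gamma))$ have the same column space. Let $P_v$ project on it, and let $Q_v=I-P_v$. With $\vartheta=(\lambda',0',\beta',\delta')'$, model (2) becomes

$$
y=Z_v\vartheta-g_v+u,\qquad u=\varepsilon-N^{-1/2}UA_1\lambda. \tag{A.3}
$$

Hence $RSS_v=\|Q_v(u-g_v)\|^2$ exactly. By H.6 and the boundedness of $\Gamma$, there is $\tau>0$ such that, w.p.a.1,

$$
\|Q_vg_v\|^2\ge\tau|v|\quad\text{for all }|v|\ge1. \tag{A.4}
$$

Put $\Sigma_v=T^{-1}Z_v'Z_v$, $\mu_v=T^{-1/2}Z_v'u$, $\omega_v=T^{-1/2}Z_v'g_v$ and $\kappa=1+\sqrt T/N$.

**Lemma 2.**

*i) $\Sigma_v-\Sigma_0=O_p(a^{-1}\log T)\langle v\rangle$ and $\omega_v=O_p(a^{-1/2}\log T)\langle v\rangle$.*

*ii) $\mu_v-\mu_0=O_p(a^{-1/2})\langle v\rangle$ and $\mu_v=O_p(\kappa)$.*

*iii) $\Sigma_v^{-1}=O_p(1)$.*

*Proof.* i) Let $h_t'$ be row $t$ of $H$. Row $t$ of $\Delta_v$ vanishes unless $q_t\in\Gamma$ and $a|q_t-\gamma^0|\le|v|$. So both $\|\Sigma_v-\Sigma_0\|$ and $a^{-1/2}\|\omega_v\|$ are at most

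$$
C\langle v\rangle\cdot\frac1T\sum_t\frac{(\|h_t\|+\|x_t\|)\|x_t\|\,\mathbb I\{q_t\in\Gamma\}}{1+a|q_t-\gamma^0|}.
$$

Given $\mathscr D$, $h_t$ and $x_t$ are independent, and $E\|h_t\|^2\le C$. By (A.1) and Cauchy–Schwarz, the average has expectation at most $C\int_\Gamma(1+a|z-\gamma^0|)^{-1}dz=O(a^{-1}\log T)$.

ii) Lemma 1 ii) gives the first bound, and also $\mu_v-\mu_0=O_p(1)$. It remains to bound $\mu_0$. By independence and Lemma 1 i), $Z_0'\varepsilon$ and $(F,X,X(\gamma^0))'U$ are $O_p(\sqrt T)$. Up to sign, the other terms of $Z_0'u$ are

$$
N^{-1}A_1'U'UA_1\lambda=O_p(T/N),\qquad N^{-1/2}A_2'(U'U-T\Omega)A_1\lambda=O_p(\sqrt{T/N}).
$$

iii) Replacing the first block of $H$ by $F$ changes $\Sigma_v$ by $o_p(1)$. By Lemma 1, the block $UA_2$ contributes $I+o_p(1)$ on the diagonal and $o_p(1)$ off it. It remains to treat $T^{-1}W_\gamma'W_\gamma$, where $W_\gamma=(F,X,X(\gamma))$.

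Split a vector $b$ into the coefficient $b_1$ of $F$ and the remainder $b_2$. W.p.a.1, H.8 gives $\|b_2\|^2\le CT^{-1}E_{\mathscr D}\|W_\gamma b\|^2$. By H.1 and the triangle inequality, $\|b_1\|^2$ obeys the same bound with $O_p(1)$ in place of $C$. So $E_{\mathscr D}(T^{-1}W_\gamma'W_\gamma)$ has an $O_p(1)$ inverse. With $w_t=(f_t',x_t')'$, it now suffices to show that

$$
T^{-1}\sum_t\big[w_tw_t'\mathbb I\{q_t\le\gamma\}-E_{\mathscr D}(w_tw_t'\mathbb I\{q_t\le\gamma\})\big]\to_p0
$$

uniformly over $\gamma\in\Gamma\cup\{\infty\}$.

Fix $\gamma$ and truncate the moving average $\xi_t$ at lag $k$. As $k\to\infty$, each summand changes by $o(1)$ in $L^1$, uniformly in $t$. This is because fourth moments are bounded and the idiosyncratic part of $q_t$ has a continuous distribution and is independent of $f_t$. The truncated summands are $k$-dependent given $\mathscr D$, so their average has second moment $O(k/T)$. This proves convergence for each $\gamma$.

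Finally, the uncentred average is monotone in $\gamma$ in the semidefinite order. By (A.1), its conditional mean is Lipschitz on $\Gamma$ with an $O_p(1)$ constant. A finite grid therefore gives uniformity. ∎

### A.3. Proof of Theorem 1

Expanding $\|Q_v(u-g_v)\|^2$ gives

$$
RSS_v-RSS_0=\|Q_vg_v\|^2-2g_v'u+2\omega_v'\Sigma_v^{-1}\mu_v-(\mu_v-\mu_0)'\Sigma_v^{-1}(\mu_v+\mu_0)-\mu_0'(\Sigma_v^{-1}-\Sigma_0^{-1})\mu_0 .
$$

Condition (3) gives $\kappa a^{-1/2}\log T\to0$. By Lemma 2, each of the last three terms is therefore $o_p(1)\langle v\rangle$. By Lemma 1, $g_v'(u-\varepsilon)=O_p(N^{-1/2})\langle v\rangle$. Thus, on the whole parameter space,

$$
RSS_v-RSS_0=\|Q_vg_v\|^2-2g_v'\varepsilon+o_p(1)\langle v\rangle. \tag{A.5}
$$

The left side is nonpositive at $\hat v$. By (A.4) and Lemma 1, w.p.a.1 either $|\hat v|<1$ or

$$
\tau|\hat v|\le O_p(1)\langle\hat v\rangle^{3/4}+o_p(1)\langle\hat v\rangle .
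$$

Hence $\hat v=O_p(1)$.

For the slopes, let $\hat\vartheta_v$ be the coefficient from regressing $y$ on $Z_v$. By (A.3), $\sqrt T(\hat\vartheta_v-\vartheta)=\Sigma_v^{-1}(\mu_v-\omega_v)$, so Lemma 2 gives $\sqrt T(\hat\vartheta_{\hat v}-\hat\vartheta_0)\to_p0$. By the definition of $H$, $\hat\theta(\gamma)$ is the image of $\hat\vartheta_v$ under a bounded linear map that does not depend on $v$. ∎

### A.4. Proof of Theorem 2

By Lemma 2, $\|P_vg_v\|^2=\omega_v'\Sigma_v^{-1}\omega_v=o_p(1)$ on bounded sets of $v$. Form the polygon of the increments of $g_v$ on each side of zero. This gives a path $b(s)$, $s\in\mathbb R$, with $b(\Lambda_T(v))=g_v$. Put $Y_T(s)=b(s)'\varepsilon$. Uniformly on bounded sets of $v$, (A.5) becomes

$$
RSS_v-RSS_0=J_T(\Lambda_T(v))+o_p(1),\qquad J_T(s)=|s|-2Y_T(s). \tag{A.6}
$$

*Convergence of $Y_T$.* We show that $Y_T\Rightarrow\sigma B$ on each interval $[-S,S]$. Tightness follows from (K) and from (A.2), applied given $\mathscr X$.

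For the finite-dimensional distributions, let $L=\max(1,S/\tau)$ and $\bar g_t=|\delta'x_t|\,\mathbb I\{a|q_t-\gamma^0|\le L\}$. By (A.4), $|\Lambda_T(\pm L)|\ge S$ w.p.a.1. On that event, entry $t$ of $b(s)$ is bounded in absolute value by $\bar g_t$ for $|s|\le S$. By (A.1), H.5 and Cauchy–Schwarz, for each $k\ge1$,

$$
E\sum_t\bar g_t^4=O(T^{-2\alpha}),\qquad
E\sum_t\bar g_t\bar g_{t+k}\le\Big(E\sum_t\bar g_t^4\Big)^{1/2}O(T/a^2)^{1/2}=O(a^{-1/2}).
$$

In particular $\max_t\bar g_t\to_p0$. The inner product $b(s)'b(s')$ is within $\max_t\bar g_t^2$ of $E[B(s)B(s')]$.

Fix a linear combination $d=\sum_jr_jb(s_j)$ and let $\varrho^2=Var(\sum_jr_jB(s_j))$. Every subsequence has a further subsequence along which, almost surely,

$$
\|d\|^2\to\varrho^2,\qquad\max_t|d_t|\to0,\qquad\sum_td_td_{t+k}\to0\quad\text{for all }k\ge1 .
$$

Since the autocovariances of $\varepsilon$ are summable, dominated convergence gives $Var(d'\varepsilon\mid\mathscr X)\to\sigma^2\varrho^2$. For any $k$, the coefficient of each innovation in $d'\varepsilon$ is bounded by

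$$
\max_t|d_t|\sum_{l<k}|\pi_l|+\|d\|\Big(\sum_{l\ge k}\pi_l^2\Big)^{1/2},
$$

so the largest coefficient tends to zero. Lindeberg's theorem then gives $d'\varepsilon\to_dN(0,\sigma^2\varrho^2)$ conditionally on $\mathscr X$.

Hence $Y_T\Rightarrow\sigma B$. The conditional limit is nonrandom, so this convergence holds jointly with any weakly convergent sequence of $\mathscr X$-measurable variables, and $B$ is independent of their limit.

*Minimization.* We use the usual argmin argument, as in Kim and Pollard (1990). The variable $\hat s=\Lambda_T(\hat v)$ is $O_p(1)$, because $\hat v=O_p(1)$, $\Lambda_T$ is monotone, and $E|\Lambda_T(v)|\le C|v|$. The function $J_T$ is linear between consecutive values of $\Lambda_T$. So (A.6) gives, for every $S$,

$$
J_T(\hat s)\le\min_{|s|\le S}J_T(s)+o_p(1).
$$

By Brownian scaling and (B), the limit $J(s)=|s|-2\sigma B(s)$ has a unique minimizer, distributed as $\sigma^2\zeta$. Its minimum is distributed as $-\sigma^2\Xi$. For large $S$, this minimizer and $\hat s$ each lie in $[-S,S]$ with probability close to one. On a compact interval, approximate minimizers of uniformly convergent functions converge to the minimizer of the continuous limit when it is unique. Therefore $\hat s\to_d\sigma^2\zeta$, with the same asymptotic independence from $\mathscr X$, and $RSS_0-RSS_{\hat v}\to_d\sigma^2\Xi$.

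Finally, $RSS_0=u'u-\mu_0'\Sigma_0^{-1}\mu_0=T\sigma^2+o_p(T)$, so $\hat\sigma^2\to_p\sigma^2$. ∎

### A.5. Proof of Theorem 3

Suppose (L) holds. By monotonicity, the convergence in (L) is uniform on bounded sets. Theorems 1 and 2 then give

$$
D\hat v=\Lambda_T(\hat v)+o_p(1)\to_d\sigma^2\zeta,
$$

which is (4).

Conversely, suppose (4) holds and fix $v>0$. By (5), $\Lambda_T(v)$ is tight. Let $\Lambda\ge0$ be any subsequential weak limit. Fatou's lemma gives $E\Lambda\le Dv$. Monotonicity gives

$$
\{\hat s<\Lambda_T(v)\}\subset\{\hat v\le v\}\subset\{\hat s\le\Lambda_T(v)\}.
$$

Taking probabilities along the subsequence, and using (4) and asymptotic independence, we obtain

$$
\Psi(Dv/\sigma^2)=E\,\Psi(\Lambda/\sigma^2). \tag{A.7}
$$

By (B) and the Mills inequality $\Phi(-z)<\Phi'(z)/z$, for $x>0$,

$$
\Psi''(x)=\tfrac32e^x\Phi(-\tfrac32\sqrt x)-x^{-1/2}\Phi'(\tfrac12\sqrt x)<0.
$$

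So $\Psi$ is strictly concave and strictly increasing on $[0,\infty)$. By Jensen's inequality, (A.7) forces $\Lambda=Dv$ almost surely. The case $v<0$ is symmetric. ∎

## Appendix B. Proofs for Section 6

### B.1. Proof of Proposition 1

Let $I$ be the interval between $\gamma^0$ and $\gamma^0+v/a$, and put $V_t=a(c'x_t)^2\mathbb I\{q_t\in I\}$. Then $|\Lambda_T(v)|=T^{-1}\sum_tV_t$, and (A.1) gives

$$
T^{-2}\sum_tEV_t^2=O(a/T)\to0. \tag{B.1}
$$

By (6), $Var(E_{\mathscr D}\Lambda_T(v))=O(a/T)$. In view of (5), it remains to show that $T^{-1}\sum_t(V_t-E_{\mathscr D}V_t)\to_p0$. Write $\xi_t=S_t+R_t$, where $S_t$ collects the lags below $k$.

i) Given $\mathscr D$, $V_t$ is a function of $\xi_t$. The mean square of the centred average is therefore at most $(1+2\sum_k\rho_k)$ times the quantity in (B.1).

ii) For large $k$, $R_t$ is independent of $q_t$. Replace $x_t$ by $x_t-R_t$ in $V_t$. By (A.1) and Cauchy–Schwarz, the average changes in $L^1$ by at most $C(E\|R_t\|^2)^{1/2}$, which vanishes as $k\to\infty$. The new terms are $k$-dependent given $\mathscr D$ and still satisfy (B.1).

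iii) Choose $k$ so that $S_t$ contains both terms, and let $\mathscr F_t=\sigma(F,\psi_s:s\le t)$. The differences $V_t-E(V_t\mid\mathscr F_{t-k})$ are uncorrelated at lags $k$ and beyond. By (B.1) their average is $o_p(1)$. Moreover, $E(V_t\mid\mathscr F_{t-k})=\varphi_T(x_t-S_t)$, where

$$
\varphi_T(y)=a\int_I\sum_{j=0}^2\binom2j(c'y)^{2-j}\,n_j(z-y_q)\,dz .
$$

Here the subscript $q$ selects the threshold coordinate, and $n_j$ is the density of the signed measure $E[(c'S_t)^j;\,S_{t,q}\in dz]$.

Split $S_t$ into two independent parts, each containing one of the two terms. The threshold coordinate of each part has a bounded density. The analogues of $n_j$ for each part then lie in $L^2$, by Jensen's inequality and the fourth moment bound. Thus $n_j$ is a sum of convolutions of $L^2$ functions, so it is bounded and uniformly continuous.

The functions $\varphi_T$ are therefore equicontinuous on compact sets and bounded by $C(1+\|y\|^2)$. The truncation argument of Lemma 2 iii) applies to $\varphi_T(x_t-S_t)$, uniformly in $T$, and completes the proof. ∎

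### B.2. Proof of Proposition 2

*Construction.* All units have the same law. Take $K=m=2$, $\Pi_j=I_2$, $\beta=\lambda=0$, $c=(1,0)'$, $\alpha=1/20$, $\Gamma=[1,3]$ and $\gamma^0=2$. Let $\varepsilon_t$ be i.i.d. standard normal, and let $f_t$ be i.i.d. uniform on $\{-1,1\}^2$. With i.i.d. symmetric signs $r_t$ and $k_l=2^{20^l}$, put

$$
\nu_t=\sum_{l\ge1}\nu_{l,t},\qquad\nu_{l,t}=k_l^{-13}\sum_{k_l^{12}<j\le2k_l^{12}}r_{t-j}.
$$

For fixed $t$ the $\nu_{l,t}$ are independent, with $\nu_{l,t}\in k_l^{-13}\mathbb Z$ and $|\nu_{l,t}|\le1/k_l$.

Let $\mathcal E_1=\mathbb R$. For $l\ge2$, let $\mathcal E_l$ consist of the points within $3/k_l$ of $k_{l-1}^{-13}\mathbb Z$. Define

$$
\chi(y)=\sum_{l\ge1}\cos(2\pi k_l^8y)\,\mathbb I\Big\{y\in\mathcal E_l\setminus\bigcup_{j>l}\mathcal E_j\Big\}.
$$

At most one term is nonzero, so $|\chi|\le1$. Also $\chi$ is even and has period one.

Let $\eta_t$ be i.i.d., independent of everything else, with density $p_*(2+\chi)$ on $[-5,5]$, where $p_*$ is the normalizing constant. Set $\xi_t=(\eta_t+\nu_t,\ r_t)'$, and let $q_t$ be the first regressor. Then $\xi_t$ is a bounded linear process in $(\eta_t,r_t)$ with absolutely summable coefficients. Given $F$ and all the signs, the $q_t$ are independent, with density

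$$
p_*\,[2+\chi(z-\nu_t)]\in[p_*,3p_*],\qquad z\in\Gamma. \tag{B.2}
$$

These properties give (6) and all the assumptions except continuity at $\gamma^0$, H.6 and H.8. We check those next.

*Continuity.* Consider term $l$ of $E\chi(z-\nu_t)$, and condition on $\nu_{j,t}$ for $j\ne l$. The sets $\mathcal E_j$ with $j>l$ are invariant under shifts by $k_l^{-13}\mathbb Z$. As $\nu_{l,t}$ varies, $z-\nu_t$ meets at most one component of $\mathcal E_l$. So the indicator restricts $\nu_{l,t}$ to an interval, possibly empty.

The probabilities of $\nu_{l,t}$ are unimodal with maximum $O(k_l^{-6})$. Between adjacent values the phase of the cosine moves by $4\pi k_l^{-5}$, so its partial sums are $O(k_l^5)$. Summation by parts bounds term $l$ by $C/k_l$.

If $|z-2|\le1/k_J$, then $z-\nu_t\in\mathcal E_J$, so the terms with $l<J$ vanish. Hence $E\chi(z-\nu_t)\to0$ as $z\to2$, and it equals zero at $z=2$. The density of $q_t$ given $\mathscr D$ is thus continuous at 2. So is $D_T(z)=z^2p_*[2+E\chi(z-\nu_t)]$, and $D=8p_*$.

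*Rank and identification.* We have $\|\bar X-F\|^2=o_p(T)$. By the ergodic theorem and monotonicity in $\gamma$, the normalized Gram matrices of $(\bar X,X,X(\gamma))$ and $(\bar X,X,X(\gamma),X(2))$ converge uniformly to continuous limits.

The coordinates of $(f_t,x_t)$ are linearly independent on every event $\{q_t\in I\}$ with $I$ an open subinterval of $(-3.5,3.5)$. So the first limit is positive definite on $\Gamma$, and the second is positive definite for $\gamma\ne2$. This gives H.8, by bounded convergence. It also gives invertibility of the sample Gram matrix w.p.a.1, and H.6 on $\{|\gamma-2|\ge\epsilon\}$ for any fixed $\epsilon>0$.

For smaller distances, consider the windows in $\Gamma$ of length $2^j/a$, $j\ge0$, with one endpoint at 2. By (B.2) and Chebyshev's inequality, each contains at least $T2^j/(Ca)$ observations whose second regressor is $2$, and as many whose second regressor is $-2$. The total failure probability is $o(1)+O(\sum_j2^{-j}a/T)\to0$.

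For any vector $b$, one of these two groups has $|b'x_t|\ge\|b\|$. Hence $l_{\min}(\Delta_v'\Delta_v)\ge T|\gamma-2|/C$ for all $|v|\ge1$, w.p.a.1. The regressors are bounded, so the diagonal entries of $P_v$ are at most $C/T$ w.p.a.1. For $|\gamma-2|\le\epsilon$ with $\epsilon$ small, it follows that

$$
\|P_v\Delta_vb\|^2\le CT^{-1}\#\{t:|q_t-2|\le\epsilon\}\,\|\Delta_vb\|^2\le\tfrac12\|\Delta_vb\|^2
$$

w.p.a.1. This completes H.6.

*Failure of (L).* Let $k=k_l$ and $T=k^9$, so that $a=k^{8.1}$, and let $l\to\infty$. For $z\in(2,2+1/a]$ we have $z-\nu_t\in\mathcal E_l$. The sets $\mathcal E_j$ with $j>l$ have periods below $1/a$ and account for a fraction $O(k^{-7})$ of these $z$. For all other $z$,

$$
\chi(z-\nu_t)=\cos(2\pi k^8\nu_{l,t})+O(k^{-0.1}),
$$

because $k^8(2-\sum_{j<l}\nu_{j,t})$ is an integer and $\sum_{j>l}|\nu_{j,t}|\le2k^{-20}$. For $t\le T$, the variance of $k^8(\nu_{l,t}-\nu_{l,0})$ is at most $2Tk^{-10}=2/k$. By (B.2),

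$$
E[\Lambda_T(1)\mid F,r]=D\big[1+\tfrac12\cos(2\pi k^8\nu_{l,0})\big]+o_p(1).
$$

The cosine has second moment $\tfrac12+\tfrac12[\cos(4\pi k^{-5})]^{k^{12}}\ge\tfrac12$. So this conditional mean does not converge in probability to $D$.

If (L) held, nonnegativity and (5) would give $\Lambda_T(1)\to D$ in $L^1$, and the conditional mean would converge to $D$. Hence (L) fails. By Theorem 3, so does (4), for example with $N=T$. ∎
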